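\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf The Critical Discount Factor for Risk-Averse Q-Learning\\ in General-Sum Markov Games}
\author{Claude}
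\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-averse quantal-response equilibria (RQE) can be computed under conditions on the players' behavior that do not involve their payoffs. In discounted Markov games, Zhang and Mazumdar proved that the RQE Bellman operator is a contraction if the discount factor $\gamma$ is small enough. In this paper we ask how large $\gamma$ can be. For general strongly monotone regularizers we improve their threshold to one that tends to $1$ as the regularization grows. For entropic risk with parameters $\tau_i$ and log-barrier regularization with weights $\epsilon_i$, we locate the threshold almost exactly, for any number of players. The horizon $H=\gamma/(1-\gamma)$ has an explicit critical value $K$, equal to $2(\epsilon_1\epsilon_2\tau_1\tau_2)^{1/4}$ for two players. If all $\epsilon_i\tau_i\ge2$ and $H<K-1/\sqrt2$, the operator is a contraction in every game, whatever the payoffs and the numbers of states and actions, and $Q$-learning converges to the unique stationary RQE. If $H>K$, stationary RQEs need not be unique and are PPAD-hard to approximate, although every stage game has a unique RQE. For two players the gap between the two bounds tends to zero as the products $\epsilon_i\tau_i$ grow.
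\end{abstract}

\section{INTRODUCTION}
Agents that learn in a shared environment usually follow stationary policies and care about rewards many steps ahead. In general-sum Markov games this combination is hard to handle. Nash $Q$-learning is only known to converge under strong assumptions on the stage games \cite{HW}, and even stationary coarse correlated equilibria are PPAD-hard to compute \cite{DGZ,JMS}.

One way around this obstacle is to change the model of the players. Mazumdar, Panaganti and Shi \cite{MPS} combined convex risk measures \cite{FS} with quantal response \cite{MP}. They showed that the resulting risk-averse quantal-response equilibrium (RQE) is tractable in finite-horizon games under payoff-independent conditions, and \cite{GHMR} extended the episodic theory to linear function approximation. Zhang and Mazumdar \cite{ZM25} treated two-player discounted games. Their main result \cite[Theorem 4.2]{ZM25} says that for $\alpha$-strongly monotone stage games with $L$-Lipschitz metric penalties, the RQE Bellman operator contracts when $\gamma$ is below
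\begin{equation}\label{eq:old}
\alpha\Big/\Big(\alpha+2L\big(\sqrt{|\sA_1|}+\sqrt{|\sA_2|}\big)\Big).
\end{equation}
This number decreases with the size of the action sets, and we will see that it never exceeds $1/5$. Their later paper \cite{ZM26} allows weighted monotonicity. It also shows that KL penalties with log-barrier regularizers give strongly monotone stage games when $16\epsilon_1\epsilon_2\tau_1\tau_2>1$, and it proves contraction for this pair when the $Q$ functions are bounded and $\gamma$ is below a threshold \cite[Theorem 3.2, Proposition 4.2]{ZM26}. These are sufficient conditions. They do not tell us how patient the players may be, or whether $\gamma$ has to be restricted at all.

In this paper we answer both questions. We first study how the RQE value of a normal form game depends on the payoffs. For general regularizers, we use separate monotonicity moduli for the players and for their adversaries. This gives a threshold that is always larger than \eqref{eq:old} and tends to $1$ as the regularization grows. For the KL/log-barrier pair with $n$ players, we measure policies on a logarithmic scale and obtain a bound that depends on neither the payoffs nor the action sets. It is governed by one number $K$, defined in \eqref{eq:K}, which equals $2(\epsilon_1\epsilon_2\tau_1\tau_2)^{1/4}$ for two players and $2\sqrt{\epsilon\tau}/(n-1)$ for $n$ identical players.

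We then show that $K$ is the critical horizon in Markov games. When all $\epsilon_i\tau_i\ge2$, Theorems \ref{thm:contraction} and \ref{thm:hard} give
\[
\begin{array}{lcl}
\gamma/(1-\gamma)<K-1/\sqrt2&\Longrightarrow&\text{contraction and convergent $Q$-learning in every game},\\[2pt]
\gamma/(1-\gamma)>K&\Longrightarrow&\text{multiple RQEs in some game, and PPAD-hardness}.
\end{array}
\]
For two players, $1/\sqrt2$ can be replaced by $3/(2\min_i\sqrt{\epsilon_i\tau_i})$. For example, two players with $\epsilon_i\tau_i=25$ have a contracting operator for all $\gamma\le0.906$, while the problem is PPAD-hard for each $\gamma\ge0.910$. In particular, strong monotonicity of the stage games does not by itself make stationary RQEs tractable.

\section{PRELIMINARIES}
There are $n\ge2$ players with finite action sets $\sA_i$, $|\sA_i|\ge2$. We write $\sA=\prod_i\sA_i$ and $\sA_{-i}=\prod_{j\ne i}\sA_j$, and we identify $\pi_{-i}$ with the product distribution of the strategies $\pi_j\in\Delta(\sA_j)$, $j\ne i$. A normal form game is a tuple $\bR$ of matrices $R_i\in\R^{\sA_i\times\sA_{-i}}$. For any array, $\|\cdot\|_\infty$ is the largest absolute entry.

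\subsection{Risk-Averse Quantal Responses}
We use the model of \cite{MPS,ZM25}, with the sign reversed so that players maximize. Given a penalty $D_i$, convex in its first argument, and a convex regularizer $\nu_i$, the utility of player $i$ from a strategy $x\in\Delta(\sA_i)$ is
\begin{equation}\label{eq:f}
f_i(x,\pi_{-i};R_i)=\min_{p\in\Delta(\sA_{-i})}\big\{x^TR_ip+D_i(p,\pi_{-i})\big\}-\epsilon_i\nu_i(x).
\end{equation}
We think of $p$ as being chosen by an adversary of player $i$.

\begin{definition}[\cite{MPS}]
A profile $\pi$ is an RQE of $\bR$ if each $\pi_i$ maximizes $f_i(\cdot,\pi_{-i};R_i)$. If the RQE is unique, we denote it by $\pi(\bR)$ and the utility that it gives player $i$ by $\val_i(\bR)$.
\end{definition}

The \emph{KL/log-barrier model} takes $D_i(p,\pi_{-i})=\KL(p\|\pi_{-i})/\tau_i$ and $\nu_i(x)=-\sum_a\log x_a$, with $\epsilon_i,\tau_i>0$. Strategies are then fully mixed, and \eqref{eq:f} is given by the entropic risk measure:
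\begin{equation}\label{eq:entropic}
f_i(x,\pi_{-i};R_i)=-\frac1{\tau_i}\log\sum_{b\in\sA_{-i}}\pi_{-i}(b)\,e^{-\tau_i(R_i^Tx)_b}+\epsilon_i\sum_a\log x_a .
\end{equation}
Put $\theta_i=\epsilon_i\tau_i$. Multiplying $f_i$ by $\tau_i$ replaces $(R_i,\epsilon_i,\tau_i)$ by $(\tau_iR_i,\theta_i,1)$. In the proofs of Sections \ref{sec:kl} and \ref{sec:hard} we therefore take $\tau_i=1$ and $\epsilon_i=\theta_i$.

\subsection{Markov Games and the Bellman Operator}
A Markov game has a finite state space $\sS$, rewards $r_i:\sS\times\sA\to\R$, a transition kernel $P$ and a discount factor $\gamma\in[0,1)$. We call $H=\gamma/(1-\gamma)$ its \emph{horizon}. For a tuple $V$ of functions $V_i:\sS\to\R$, define $\bQ[V]$ by
\[
Q_i[V](s,\ba)=r_i(s,\ba)+\gamma\inf_{\widetilde P\in\Delta(\sS)}\Big\{\E_{\widetilde P}V_i+D_i^{\rm env}\big(\widetilde P,P(\cdot|s,\ba)\big)\Big\}.
\]
Here $D_i^{\rm env}\ge0$ is any penalty that vanishes on the diagonal. If it is infinite elsewhere, we say that transitions are \emph{risk-neutral}, which is the setting of \cite{ZM26}. The map $V_i\mapsto Q_i[V]$ is order-preserving and $\gamma$-Lipschitz for $\|\cdot\|_\infty$, and $f_i$ is order-preserving and $1$-Lipschitz in $R_i$. So each stationary policy profile $\pi$ has a unique value $V^\pi$ satisfying $V_i^\pi(s)=f_i(\pi(s);Q_i[V^\pi](s,\cdot))$.

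\begin{definition}
A stationary profile $\pi$ is a $\zeta$-RQE if $V_i^\pi(s)\ge V_i^{\pi_i',\pi_{-i}}(s)-\zeta$ for all $i$, all $s$ and all stationary $\pi_i'$. It is a stationary RQE if this holds with $\zeta=0$.
\end{definition}

When all normal form games have a unique RQE, the Bellman operator of \cite{ZM25} is
\[
\sT\bQ=\bQ[\val(\bQ)],\qquad\text{where }\val(\bQ)_i(s)=\val_i(\bQ(s,\cdot)).
\]
We need the usual one-step deviation principle; compare \cite[Proposition 2.6]{ZM26}.

\begin{lemma}\label{lem:onestep}
If $\pi$ is a $\zeta$-RQE, then each $\pi_i(s)$ maximizes $f_i(\cdot,\pi_{-i}(s);Q_i[V^\pi](s,\cdot))$ up to an additive $\zeta$. If $\sT$ is defined, then $\pi\mapsto\bQ[V^\pi]$ is a bijection from the stationary RQEs to the fixed points of $\sT$.
\end{lemma}
\begin{proof}
The operator $(BV_i)(s)=\max_xf_i(x,\pi_{-i}(s);Q_i[V](s,\cdot))$ is an order-preserving $\gamma$-contraction. Its fixed point $\bar V_i$ dominates the value of every stationary deviation and is the value of the greedy one. The first claim follows from $V_i^\pi\le BV_i^\pi\le\bar V_i$. Moreover, $V_i^\pi=\bar V_i$ if and only if $V_i^\pi=BV_i^\pi$. So $\pi$ is a stationary RQE if and only if each $\pi(s)$ is an RQE of $\bQ[V^\pi](s,\cdot)$, and in that case $\bQ[V^\pi]$ is a fixed point of $\sT$ that determines $\pi$. Conversely, if $\bQ=\sT\bQ$ and $\pi(s)$ is the RQE of $\bQ(s,\cdot)$, then $\val(\bQ)$ solves the equation defining $V^\pi$, so $\bQ=\bQ[V^\pi]$.
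\end{proof}

\section{SENSITIVITY OF RQE IN NORMAL FORM GAMES}
In this section we bound the Lipschitz constant of $\val$. Both of our bounds build on an observation from \cite{MPS,ZM25}: the payoff matrix cancels when the optimality conditions of a player and its adversary are added.

\subsection{General Regularizers}
\begin{assumption}\label{ass:general}
There are two players, each $D_i$ is continuously differentiable, and each $\nu_i$ is continuously differentiable on the simplex or is the negative entropy or the log-barrier. There are norms $\|\cdot\|_{(i)}\ge\|\cdot\|_1$ on $\R^{\sA_i}$, weights $\lambda_i\in(0,1]$ and constants $\alpha_\pi,\alpha_p,L_0>0$ such that, wherever the gradients are defined,
\begin{multline}\label{eq:mono}
\sum_i\lambda_i\Big(\epsilon_i\langle\nabla\nu_i(\pi_i)-\nabla\nu_i(\pi_i'),\pi_i-\pi_i'\rangle+\langle\nabla_pD_i(p_i,\pi_{-i})-\nabla_pD_i(p_i',\pi_{-i}'),p_i-p_i'\rangle\Big)\\
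\ge\sum_i\Big(\alpha_\pi\|\pi_i-\pi_i'\|_{(i)}^2+\alpha_p\|p_i-p_i'\|_1^2\Big),
\end{multline}
and $|D_i(p,y)-D_i(p,y')|\le L_0\|y-y'\|_{(-i)}$ for all $p,y,y'$.
\end{assumption}

Condition \eqref{eq:mono} is the strong monotonicity of the game between the players and their adversaries, as in \cite{ZM25,ZM26}, written with two moduli instead of one.

\begin{theorem}\label{thm:general}
Under Assumption \ref{ass:general}, the RQE is unique and Lipschitz in $\bR$, and
\[
\|\val(\bR)-\val(\bR')\|_\infty\le\Lambda_0\|\bR-\bR'\|_\infty,\qquad
\Lambda_0=1+\frac{L_0}{2\alpha_\pi}\Big(1+\sqrt{2+2\alpha_\pi/\alpha_p}\Big).
\]
\end{theorem}
\begin{proof}
An RQE $\pi$ of $\bR$ exists by Kakutani's theorem. By the minimax theorem each $\pi_i$ belongs to a saddle point $(\pi_i,p_i)$ of \eqref{eq:f}, so for all $x$ and $p$,
\[
\langle\epsilon_i\nabla\nu_i(\pi_i)-R_ip_i,\pi_i-x\rangle\le0,\qquad
\langle R_i^T\pi_i+\nabla_pD_i(p_i,\pi_{-i}),p_i-p\rangle\le0.
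\]
Choose $(\pi',p')$ in the same way for $\bR'$. Put $\delta=\|\bR-\bR'\|_\infty$, $U_i=\|\pi_i-\pi_i'\|_{(i)}$ and $W_i=\|p_i-p_i'\|_1$. Test each solution against the other and add the four inequalities of player $i$. This bounds the $i$th bracket on the left of \eqref{eq:mono} by
\[
(\pi_i-\pi_i')^T(R_i-R_i')p_i'-\pi_i'^T(R_i-R_i')(p_i-p_i')\le\delta(U_i+W_i).
\]
Hence $\sum_i(\alpha_\pi U_i^2+\alpha_pW_i^2)\le\delta\sum_i(U_i+W_i)$. Completing the four squares gives
\[
\alpha_\pi\Big(U_i-\frac{\delta}{2\alpha_\pi}\Big)^2\le\frac{\delta^2}{2\alpha_\pi}+\frac{\delta^2}{2\alpha_p},
\]
so $L_0U_i\le(\Lambda_0-1)\delta$. Taking $\delta=0$ proves uniqueness. Finally, $f_i(\cdot,\pi_{-i};R_i)$ and $f_i(\cdot,\pi'_{-i};R'_i)$ differ by at most $\delta+L_0U_{-i}$ everywhere, and so do their maxima.
\end{proof}

\subsection{The KL/Log-Barrier Model}\label{sec:kl}
The KL divergence is not Lipschitz in $\pi_{-i}$, but it is Lipschitz in $\log\pi_{-i}$. Log-barrier responses are stable on the same scale, a feature familiar from online learning (see, e.g., \cite{WL}). To get the right constant we start with an elementary inequality.

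\begin{lemma}\label{lem:elementary}
If a random variable $X$ has mean zero and lies in an interval of length $t>0$, then $\E|X-w|\le(t^2+w^2)/(2t)$ for every $w\in\R$.
\end{lemma}
\begin{proof}
Write the interval as $[-t_-,t_+]$ with $t_-+t_+=t$. For $w$ outside it, $\E|X-w|=|w|$ and the claim is clear. The convex function $w\mapsto\E|X-w|$ equals $t_-$ at $-t_-$ and $t_+$ at $t_+$, so on the interval it lies below the chord $(2t_+t_-+(t_+-t_-)w)/t$. The claimed bound exceeds this chord by $(w-t_++t_-)^2/(2t)$.
\end{proof}

Next we consider one player. For a matrix $R$ and any vector $\ell$ indexed by its columns, let
\[
\varphi(R,\ell)=\max_x\Big\{\theta\sum_a\log x_a-\log\sum_be^{\ell_b-(R^Tx)_b}\Big\}.
\]
For $\ell=\log\pi_{-i}$ this is the best response problem for \eqref{eq:entropic}. The objective has a negative definite Hessian and tends to $-\infty$ at the boundary of the simplex. So the maximizer $x$ is unique, interior and smooth in $(R,\ell)$. The adversary plays $p_b\propto e^{\ell_b-(R^Tx)_b}$.

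\begin{lemma}\label{lem:response}
Let dots denote derivatives in a direction $(\dot R,\dot\ell)$ with $\|\dot R\|_\infty\le\delta$. Put $u_a=\dot x_a/x_a$, $w_b=\dot p_b/p_b$, $U=\|u\|_2$, $W=(\E_pw^2)^{1/2}$ and $h=\Var_p(\dot\ell)^{1/2}$. Then
\begin{gather}
\dot\varphi=x^T\dot Rp-\E_p\dot\ell,\label{eq:envelope}\\
\sE:=\theta U^2+W^2\le Wh+\delta\,\E_{(a,b)\sim x\otimes p}|u_a-w_b|.\label{eq:energy}
\end{gather}
Moreover, with $k=1/(2\sqrt\theta)$ and any $c\ge\max\{1,\sqrt{2/\theta}\}$,
\begin{equation}\label{eq:gain}
U\le k(c\delta+h).
\end{equation}
\end{lemma}
\begin{proof}
Equation \eqref{eq:envelope} is the envelope theorem. At the maximizer, $\theta/x_a+(Rp)_a$ does not depend on $a$. Also, $\log p_b-\ell_b+(R^Tx)_b$ does not depend on $b$. Differentiate these two vectors and take inner products with $\dot x$ and $\dot p$, whose entries sum to zero:
\[
\theta U^2=\dot x^T\dot Rp+\dot x^TR\dot p,\qquad
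W^2=\Cov_p(w,\dot\ell)-x^T\dot R\dot p-\dot x^TR\dot p.
\]
Their sum is $\sE=\Cov_p(w,\dot\ell)+\sum_{a,b}x_ap_b\dot R_{ab}(u_a-w_b)$, which gives \eqref{eq:energy}.

For \eqref{eq:gain} assume $U>0$. Under $x$, the variable $u_a$ has mean zero and lies in an interval of length $\sqrt2U\le t:=c\sqrt\theta U$. Since $c\ge1$, Lemma \ref{lem:elementary} gives
\[
\E|u_a-w_b|\le\frac{t^2+W^2}{2t}\le\frac{c^2\sE}{2t}=\frac{ck\sE}{U}.
\]
Also $W\le k\sE/U$, because $\sE\ge2\sqrt\theta UW$. So \eqref{eq:energy} yields $\sE\le k(h+c\delta)\sE/U$.
\end{proof}

We now couple the players. Set
\[
k_i=\frac1{2\sqrt{\epsilon_i\tau_i}},\qquad\bar k=\max_ik_i,\qquad c=\max\Big\{1,\ \max_i\sqrt{\frac2{\epsilon_i\tau_i}}\Big\}.
\]
The \emph{critical horizon} $K$ is the unique positive solution of
\begin{equation}\label{eq:K}
\sum_{i=1}^n\frac{k_iK}{1+k_iK}=1.
\end{equation}
For two players, $K=1/\sqrt{k_1k_2}$. The numbers $e_i=1/(1+k_iK)$ satisfy $\sum_jk_je_j=1/K$, and hence
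\begin{equation}\label{eq:perron}
\sum_{j\ne i}k_je_j=e_i/K .
\end{equation}
As in standard small-gain arguments, we use this Perron vector to weight the players:
\[
\|\bR\|_e=\max_i\frac{\tau_i\|R_i\|_\infty}{e_i},\qquad
d(\pi,\pi')=\max_i\frac{\|\log\pi_i-\log\pi_i'\|_2}{k_ie_i}.
\]
We use $\|\cdot\|_e$ for tuples of values and of $Q$ functions as well. Finally, let
\begin{equation}\label{eq:eta}
\eta=\begin{cases}\min\{1/\sqrt2,\ 3\bar k\}&\text{if $n=2$ and $c=1$},\\ 1/\sqrt2&\text{otherwise}.\end{cases}
\end{equation}

\begin{theorem}\label{thm:kl}
In the KL/log-barrier model with $K>1/\sqrt2$, the RQE is unique, and for all $\bR,\bR'$,
\[
d(\pi(\bR),\pi(\bR'))\le\frac{cK}{K-1/\sqrt2}\|\bR-\bR'\|_e,\qquad
\|\val(\bR)-\val(\bR')\|_e\le\Big(1+\frac c{K-\eta}\Big)\|\bR-\bR'\|_e .
\]
\end{theorem}
\begin{proof}
Let $\BR(\bR,\pi)$ be the profile of best responses to $\pi$, and let $\boldsymbol\varphi(\bR,\pi)$ be the tuple of their utilities. Apply Lemma \ref{lem:response} along the segment from $(R_i,\log\pi_{-i})$ to $(R_i',\log\pi_{-i}')$. On it, $\dot\ell_b=\sum_{j\ne i}(\log\pi_j'-\log\pi_j)(b_j)$. By \eqref{eq:perron},
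\[
S_i:=\sum_{j\ne i}\|\log\pi_j-\log\pi_j'\|_2\le e_i\,d(\pi,\pi')/K.
\]
We have $\|\dot\ell\|_\infty\le S_i$. The entries of $\dot\ell$ lie in an interval of length $\sqrt2S_i$, so $h\le S_i/\sqrt2$. Integrating \eqref{eq:gain} and \eqref{eq:envelope} gives
\begin{align}
d(\BR(\bR,\pi),\BR(\bR',\pi'))&\le c\|\bR-\bR'\|_e+d(\pi,\pi')/(\sqrt2K),\label{eq:br}\\
\|\boldsymbol\varphi(\bR,\pi)-\boldsymbol\varphi(\bR',\pi')\|_e&\le\|\bR-\bR'\|_e+d(\pi,\pi')/K.\label{eq:brval}
\end{align}
The fully mixed profiles form a complete metric space under $d$, and $\BR(\bR,\cdot)$ is a contraction on it. So the RQE exists and is unique. Substituting the two RQEs into \eqref{eq:br} and then \eqref{eq:brval} proves both bounds with $\eta=1/\sqrt2$.

It remains to prove the value bound with $\eta=3\bar k$ when $n=2$ and $c=1$. In this case $\bar k\le1/(2\sqrt2)$ and $K\ge1/\bar k\ge2\sqrt2$. Move $\bR$ along a segment with $\|\dot\bR\|_e=1$. The RQE is Lipschitz along it, and so is differentiable almost everywhere. At a point of differentiability, use the notation of Lemma \ref{lem:response} with player subscripts, and let $\{i,j\}=\{1,2\}$. Since $k_je_j=e_i/K$, the first bound of the theorem gives $U_j\le e_i/(K-1/\sqrt2)\le\sqrt2e_i/3$.

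Let $b,b'$ be independent draws from $p_i$, and put $g^2=\Pr(b\ne b')=1-\|p_i\|_2^2$. Then
\begin{gather*}
h_i^2=\tfrac12\E(u_{j,b}-u_{j,b'})^2\le g^2U_j^2,\qquad
\E|w_{i,b}|\le\E|w_{i,b}-w_{i,b'}|\le\sqrt2gW_i,\\
\E_{\pi_i}|u_i|\le U_i/\sqrt2,\qquad h_j\le U_i/\sqrt2 .
\end{gather*}
So \eqref{eq:energy} gives
\[
\sE_i\le gW_i(U_j+\sqrt2e_i)+\frac{e_iU_i}{\sqrt2}\le e_i\Big(\frac{4\sqrt2}3gW_i+\frac{U_i}{\sqrt2}\Big).
\]
If $U_i>0$, we substitute $W_i\le k_i\sE_i/U_i$ and $U_i\le4k_i^2\sE_i/U_i$ on the right. In all cases we obtain $U_i/\sqrt2\le k_ie_i(4g/3+2k_i)$. Now \eqref{eq:gain} for player $j$, together with $k_ie_i=e_j/K$, gives
\[
U_j\le k_j\Big(e_j+\frac{U_i}{\sqrt2}\Big)\le\frac{e_i}K\Big(1+\frac{4g}{3K}+\frac{2k_i}K\Big).
\]
By Cauchy--Schwarz, $|\E_{p_i}u_j|\le\sqrt{1-g^2}\,U_j$. Therefore
\[
|\E_{p_i}u_j|\le\frac{e_i}K\Big(1-\frac{g^2}2+\frac{4g}{3K}+\frac{2k_i}K\Big)
\le\frac{e_i}K\Big(1+\frac8{9K^2}+\frac{2\bar k}K\Big)
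\le\frac{e_i}K\Big(1+\frac{3\bar k}K\Big)\le\frac{e_i}{K-3\bar k}.
\]
By \eqref{eq:envelope}, the derivative of $\val_i$ is at most $e_i(1+1/(K-3\bar k))$ in absolute value. Integrating completes the proof.
\end{proof}

\section{TRACTABILITY OF RQE BELOW THE CRITICAL HORIZON}
The bounds of the previous section hold for all payoff matrices, so they carry over to the Bellman operator on the whole space of $Q$ functions.

\begin{theorem}\label{thm:contraction}
Consider any Markov game, with any environment penalties $D_i^{\rm env}$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass:general}, if $\gamma<1/\Lambda_0$, then $\sT$ is a contraction for $\|\cdot\|_\infty$ with factor $\rho=\gamma\Lambda_0$.
\item[(b)] In the KL/log-barrier model with $n$ players, suppose that $K>1/\sqrt2$ and
\[
H<(K-\eta)/c .
\]
Then $\sT$ is a contraction for $\|\cdot\|_e$ with factor $\rho=\gamma(1+c/(K-\eta))$. In particular, if all $\epsilon_i\tau_i\ge2$, this holds whenever $H<K-1/\sqrt2$.
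\end{enumerate}
In both cases the Markov game has exactly one stationary RQE.
\end{theorem}
\begin{proof}
For each player,
\[
\|(\sT\bQ-\sT\bQ')_i\|_\infty\le\gamma\max_s|\val_i(\bQ(s,\cdot))-\val_i(\bQ'(s,\cdot))|.
\]
Theorems \ref{thm:general} and \ref{thm:kl} give the stated factors. In (b), $\rho<1$ is equivalent to $cH<K-\eta$. The last claim follows from Banach's theorem and Lemma \ref{lem:onestep}.
\end{proof}

We now compare part (a) with \cite[Theorem 4.2]{ZM25}. That theorem asks $D_i$ to be both differentiable and a metric. Read literally these requirements conflict, since by the triangle inequality a metric that is differentiable on the diagonal has zero derivative everywhere. Its proof, however, only needs $|D_i(p,y)-D_i(p,y')|\le L\|y-y'\|_2$, and we compare with this reading.

Let $A=\max_i|\sA_i|$. Then $\alpha$-strong monotonicity gives Assumption \ref{ass:general} with $\|\cdot\|_{(i)}=\sqrt A\|\cdot\|_2$, $\lambda_i=1$, $\alpha_\pi=\alpha_p=\alpha/A$ and $L_0=L/\sqrt A$. Our threshold becomes $\alpha/(\alpha+\frac32L\sqrt A)$, which is strictly larger than \eqref{eq:old}. The difference grows with the regularization. By \eqref{eq:mono} with $p=p'$, multiplying both $\epsilon_i$ by $t\ge1$ allows us to multiply $\alpha_\pi$ by $t$. Then $\Lambda_0=1+O(t^{-1/2})$, so every $\gamma<1$ is covered for large $t$. In contrast, suppose that $D_i\ge0$ vanishes on the diagonal. Since $D_i(\cdot,y)$ is $\alpha$-strongly convex, two distinct vertices $p,y$ of the simplex satisfy $\alpha\le D_i(p,y)\le\sqrt2L$. So \eqref{eq:old} is at most $1/5$ for all values of $\epsilon_i$.

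Contraction yields the following algorithms. The third needs no equilibrium solver, and each player uses only its own $Q$ function and the current policies of the others.

\begin{corollary}\label{cor:algorithms}
Assume either case of Theorem \ref{thm:contraction}, with its norm and its factor $\rho$. Let $\pi^*$ be the stationary RQE and $\bQ^*$ the fixed point of $\sT$.
\begin{enumerate}
\item[(a)] For $\alpha_t\in[0,1]$, the iteration $\bQ_{t+1}=(1-\alpha_t)\bQ_t+\alpha_t\sT\bQ_t$ satisfies
\[
\|\bQ_t-\bQ^*\|\le\exp\Big(-(1-\rho)\sum_{l<t}\alpha_l\Big)\|\bQ_0-\bQ^*\|.
\]
\item[(b)] Let transitions be risk-neutral. After sampling $s'\sim P(\cdot|s,\ba)$, update each $Q_i(s,\ba)$ to $(1-\alpha_t)Q_i(s,\ba)+\alpha_t(r_i(s,\ba)+\gamma\val_i(\bQ(s',\cdot)))$, where $\alpha_t\in[0,1]$ is chosen before $s'$ is seen. If the step sizes used at each pair $(s,\ba)$ have infinite sum and uniformly bounded sum of squares, then $\bQ_t\to\bQ^*$ almost surely.
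\item[(c)] In the KL/log-barrier model with $cH<K-1/\sqrt2$, the iteration
\[
\pi_{t+1}(s)=\BR(\bQ_t(s,\cdot),\pi_t(s)),\quad V_{t+1}(s)=\boldsymbol\varphi(\bQ_t(s,\cdot),\pi_t(s)),\quad\bQ_{t+1}=\bQ[V_{t+1}]
\]
converges linearly to $(\pi^*,\bQ^*)$, at a rate that depends only on $\gamma$, $c$ and $K$.
\end{enumerate}
Whenever $\bQ_t\to\bQ^*$, the RQEs of the stage games $\bQ_t(s,\cdot)$ converge to $\pi^*(s)$.
\end{corollary}
\begin{proof}
In (a), step $t$ multiplies the error by at most $1-(1-\rho)\alpha_t$.

For (b) we use \cite[Theorem 3]{T}. Under these step size conditions, it states that asynchronous stochastic approximation of a weighted maximum norm contraction converges almost surely to the fixed point, provided that the noise has conditional mean zero and conditional variance $O(1+\|\bQ_t\|^2)$. Here the sampled target is unbiased for $\sT\bQ_t$, and the variance bound holds because $\val$ is Lipschitz.

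For (c), put $q_t=\|\bQ_t-\bQ^*\|_e$ and $d_t=\max_sd(\pi_t(s),\pi^*(s))$. By \eqref{eq:br} and \eqref{eq:brval},
\[
\begin{pmatrix}q_{t+1}\\d_{t+1}\end{pmatrix}\le
\begin{pmatrix}\gamma&\gamma/K\\c&1/(\sqrt2K)\end{pmatrix}\begin{pmatrix}q_t\\d_t\end{pmatrix}.
\]
This nonnegative matrix has spectral radius below $1$, because its diagonal entries are below $1$ and $(1-\gamma)(1-1/(\sqrt2K))>c\gamma/K$. The final claim follows from the continuity of $\pi(\bR)$.
\end{proof}

\section{INTRACTABILITY OF RQE ABOVE THE CRITICAL HORIZON}\label{sec:hard}
We now show that the horizon in Theorem \ref{thm:contraction}(b) cannot be extended past $K$.

\begin{theorem}\label{thm:hard}
Fix $n\ge2$, any parameters $\epsilon_i,\tau_i>0$ of the KL/log-barrier model, and any $\gamma$ with $H>K$. Consider games with risk-neutral transitions and two actions per player.
\begin{enumerate}
\item[(a)] Let $K>1/\sqrt2$, so that $\sT$ is defined. Some game with $2n$ states and deterministic transitions has at least two stationary RQEs, so its operator $\sT$ is not a contraction in any metric. In another such game, $\sT^t\bQ$ fails to converge for some $\bQ$.
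\item[(b)] There are constants $\zeta,\bar r>0$ such that computing a $\zeta$-RQE is PPAD-hard for games with rewards in $[-\bar r,\bar r]$.
\end{enumerate}
\end{theorem}

The size of the rewards here depends on the fixed parameters, so the theorem is a limit on conditions that, like \eqref{eq:old} and ours, do not restrict the payoffs. Shifting the rewards, or replacing $(r_i,\epsilon_i,\tau_i)$ by $(tr_i,t\epsilon_i,\tau_i/t)$, changes neither the RQEs nor $K$. Hence, for any prescribed products $\epsilon_i\tau_i$, the theorem also holds with rewards in $[0,1]$ once $t$ is small enough.

For the proof we construct a group of $2n$ states that amplifies differences in continuation values. We first describe the map that these states will approximate.

\subsection{An Amplifying Map}
For each player $j$, let
\[
G_j(\lambda,t)=1-e^{-\lambda}+\theta_j^{-1/2}\tanh\big(\sqrt{\theta_j}(e^\lambda-1)-t\big).
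\]
We have $\partial_\lambda G_j\ge e^{-\lambda}$, and $G_j(\cdot,t)$ takes both signs. So it has a unique zero $\psi_j(t)$, and $\psi_j(0)=0$. Let $S\in(0,1]$ be the hyperbolic secant of the argument of $\tanh$ at this zero. Implicit differentiation gives
\[
\psi_j'(t)=\frac{\theta_j^{-1/2}S^2}{e^{-\psi_j}+e^{\psi_j}S^2}\in(0,k_j],\qquad\psi_j'(0)=k_j.
\]
The equation $G_j=0$ shows that $e^{-\psi_j}\le1+\theta_j^{-1/2}$. If $\psi_j>0$, then the $\tanh$ term is negative, so $e^{\psi_j}\le1+|t|\theta_j^{-1/2}$. Thus $|\psi_j(t)|=O(\log(2+|t|))$. Define $\Phi:\R^n\to\R^n$ by
\[
\Phi(w)_i=\gamma w_i+\frac12\sum_{j\ne i}\big(\psi_j(\gamma w_j)-\psi_j(-\gamma w_j)\big).
\]
This map is odd, order-preserving and Lipschitz, and
\begin{equation}\label{eq:growth}
\|\Phi(w)\|_\infty\le\tfrac{1+\gamma}2\|w\|_\infty+O(1).
\end{equation}
Write $\mathbf e=(e_1,\dots,e_n)$. Inequalities between vectors are coordinatewise.

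\begin{lemma}\label{lem:amplify}
If $H>K$, there are $t_0,\chi>0$ such that $\Phi(t\mathbf e)\ge(1+\chi)t\mathbf e$ for $0\le t\le t_0$. Moreover, $\Phi$ has a fixed point $z^*\ge t_0\mathbf e$ such that $\Phi^N(t,0,\dots,0)\to z^*$ as $N\to\infty$, for every $t\in(0,z_1^*]$.
\end{lemma}
\begin{proof}
By \eqref{eq:perron}, $\nabla\Phi(0)\mathbf e=\gamma(1+1/K)\mathbf e$, and $H>K$ means that $\gamma(1+1/K)>1$. This proves the first claim. The orbit of $t_0\mathbf e$ is therefore increasing. It is bounded by \eqref{eq:growth}, so it converges to a fixed point $z^*$.

Let $w=(t,0,\dots,0)\le z^*$ with $t>0$. All coordinates of $\Phi(w)$ are positive, so $\Phi(w)\ge t'\mathbf e$ for some $t'\in(0,t_0]$. By induction, $\Phi^{N+1}(w)\ge\min\{(1+\chi)^Nt',t_0\}\mathbf e$. So some iterate of $w$ is at least $t_0\mathbf e$, and the later iterates lie between the orbit of $t_0\mathbf e$ and $z^*$.
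\end{proof}

\subsection{Realizing the Map in a Markov Game}
Let $M$ be a large constant. A \emph{module} consists of $2n$ states $(i,\sigma)$, where $i$ is a player and $\sigma\in\{\pm1\}$. It is connected to the rest of the game by distributions $\mu_j^\sigma$ on $\sS$ and offsets $\beta_j\in[-z_1^*,z_1^*]$. To \emph{exit through $(j,\sigma)$} means that the next state is drawn from $\mu_j^\sigma$ and player $j$ receives the reward $\gamma\sigma\beta_j$.

At state $(i,\sigma)$, player $i$ is the \emph{receiver} and chooses $a\in\{\pm1\}$. Every $j\ne i$ is a \emph{sender} and chooses $a_j\in\{0,1\}$. The rules are as follows, and rewards from different rules are added.
\begin{enumerate}
\item If exactly one sender $j$ plays $0$, play exits through $(j,-\sigma a)$. Otherwise it exits through $(i,\sigma)$.
\item Each sender $j$ receives $a\sqrt{\theta_j}-Ma_j(1+a/\sqrt{\theta_j})$.
\item A player receives a \emph{bonus} $M$ if some sender other than that player plays $0$.
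\end{enumerate}
The idea is that senders play $1$ with probability of order $1/M$, while the receiver's adversary concentrates on exactly this event. The receiver's value then depends on the logarithms of these small probabilities. Given values $V$, define the \emph{input} and the \emph{output} of the module by
\[
w(V)_j=\beta_j+\tfrac12\big(\E_{\mu_j^+}V_j-\E_{\mu_j^-}V_j\big),\qquad
z(V)_i=\tfrac12\big(V_i(i,+1)-V_i(i,-1)\big).
\]

\begin{lemma}\label{lem:module}
There are constants $C_0,C_1,M_0$, depending only on $n$, $\gamma$ and the $\theta_i$, with the following property. Let $M\ge M_0$, $\zeta\in[0,1]$ and $\|V\|_\infty\le M^2$. At each state $s$ of a module, let $\pi(s)$ be a profile in which every player is within $\zeta$ of optimal in the game $\bQ[V](s,\cdot)$, and let $V'(s)$ be its tuple of utilities. Then:
\begin{enumerate}
\item[(a)] $\|V'(s)\|_\infty\le\gamma\|V\|_\infty+C_0\log M$ at each of these states;
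\item[(b)] if $\|V\|_\infty\le C_0\log M/(1-\gamma)$, then $\|z(V')-\Phi(w(V))\|_\infty\le C_1\omega$, where $\omega=\sqrt\zeta+(\log M)^2/M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix the state $(i,\sigma)$. Consider any player, with parameter $\theta$, payoff matrix $Q$, utility $f$, strategy $x$ and exact best response $x^*$. The first term of \eqref{eq:entropic} is concave, so the optimality of $x^*$ gives
\[
\zeta\ge f(x^*)-f(x)\ge\theta\sum_a\Big(\frac{x_a}{x_a^*}-1-\log\frac{x_a}{x_a^*}\Big).
\]
Since $\zeta\le1$, it follows that
\begin{equation}\label{eq:close}
\|\log x-\log x^*\|_\infty=O(\sqrt\zeta).
\end{equation}
The entries of $Q$ are $O(M^2)$, the quantity $\theta/x^*_a+(Qp)_a$ is the same for both actions, and one action has $x_a^*\ge1/2$. So both have $x_a^*=\Omega(M^{-2})$. By \eqref{eq:close}, every probability in $\pi(s)$ is $\Omega(M^{-2})$.

(a) By \eqref{eq:entropic}, $f(x)\le(Q^Tx)_b+O(\log M)$ for every profile $b$ of the opponents. Take the profile in which every opponent plays $1$. Then the player's immediate reward is at most $O(1)$ for both of its actions, which gives the upper bound. For the lower bound, let the receiver deviate to the uniform strategy, or let a sender deviate to playing $1$ with probability $1/M$. The expected immediate reward is then at least $-O(1)$ against every $b$, and the barrier term is $-O(\log M)$. So $f(x)\ge-\gamma\|V\|_\infty-O(\log M)-\zeta$.

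(b) All continuation values are now $O(\log M)$. We proceed in three steps.

\emph{Bonus profiles are negligible.} Suppose that an opponents' profile $b$ earns the player the bonus. Obtain $b'$ from $b$ by switching every opposing sender to $1$. For both actions of the player, the payoff at $b$ exceeds the payoff at $b'$ by $M-O(\log M)$. The profile $b'$ has probability at least $M^{-O(1)}$. So, whatever the player's strategy, its adversary puts total mass at most $e^{-M/2}$ on bonus profiles. All payoffs are $O(M)$, so deleting these profiles from \eqref{eq:entropic} changes $f$ and its gradient by $O(1/M)$.

\emph{The receiver.} The only remaining profile has all senders playing $1$. Against it, both actions of the receiver pay $\gamma(\E_{\mu_i^\sigma}V_i+\sigma\beta_i)$. So the receiver's best response is uniform up to $O(1/M)$, and by \eqref{eq:close} its strategy $x$ has $\log x_{\pm1}=-\log2+O(\omega)$. If $y_j$ is the probability that sender $j$ plays $1$, then
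\begin{equation}\label{eq:receiver}
V_i'(i,\sigma)=\gamma(\E_{\mu_i^\sigma}V_i+\sigma\beta_i)-\sum_{j\ne i}\log y_j-\theta_i\log4+O(\omega).
\end{equation}

\emph{A sender $j$.} Write $\theta=\theta_j$ and $t=-\sigma\gamma w(V)_j=O(\log M)$. In the remaining profiles all other senders play $1$, and only $a$ varies. The payoffs of $j$ are
\[
a\sqrt\theta+q_0+at\quad\text{for }a_j=0,\qquad
a\sqrt\theta+q_1-M(1+a/\sqrt\theta)\quad\text{for }a_j=1,
\]
where $q_0,q_1=O(\log M)$ do not depend on $a$. Let the best response of $j$ play $1$ with probability $y^*=\theta e^\lambda/M$. Conditioned on the remaining profiles, the adversary's mean of $a$ is
\[
m=\tanh\big(\sqrt\theta(e^\lambda-1)-t'\big),\qquad t'=(1-y^*)t-\tfrac12\log(x_{+1}/x_{-1}).
\]
The first-order condition for $y^*$ reads
\begin{equation}\label{eq:foc}
\frac\theta{y^*}-\frac\theta{1-y^*}=M\Big(1+\frac m{\sqrt\theta}\Big)+O(\log M).
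\end{equation}
If $m\ge0$, then \eqref{eq:foc} gives $e^\lambda\le2$ for large $M$. If $m<0$, then $e^\lambda\le1+|t'|/\sqrt\theta$. In both cases $e^\lambda=O(\log M)$. Hence $y^*=O(\log M/M)$ and $t'=t+O(\omega)$.

Dividing \eqref{eq:foc} by $M$ now gives $G_j(\lambda,t')=O(\log M/M)$. We also have $e^{\psi_j(t')}=O(\log M)$, so $\partial_\lambda G_j=\Omega(1/\log M)$ between $\lambda$ and $\psi_j(t')$. Therefore $\lambda=\psi_j(t')+O(\omega)$. Since $\psi_j$ is Lipschitz, \eqref{eq:close} yields
\[
\log y_j=\log(\theta_j/M)+\psi_j(-\sigma\gamma w(V)_j)+O(\omega).
\]
Substitute this into \eqref{eq:receiver} and take half the difference between $\sigma=+1$ and $\sigma=-1$. The result is $z(V')_i=\Phi(w(V))_i+O(\omega)$.
\end{proof}

\subsection{Multiplicity and Hardness}
\begin{proof}[Proof of Theorem \ref{thm:hard}(a)]
Take a single module with $\beta_j=0$ and with $\mu_j^\sigma$ the point mass at $(j,\sigma)$, so that $w(V)=z(V)$. The sets
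\[
X_\pm=\big\{V:\ \|V\|_\infty\le C_0\log M/(1-\gamma),\ \ \pm z(V)\ge t_0\mathbf e\big\}
\]
are disjoint, compact and convex, and they are nonempty for large $M$. The map $V\mapsto V'=\val(\bQ[V])$ is continuous by Theorem \ref{thm:kl}. For $V\in X_+$, Lemma \ref{lem:module} with $\zeta=0$ shows that $V'$ obeys the same norm bound. Together with Lemma \ref{lem:amplify}, it also gives
\[
z(V')_i\ge(1+\chi)t_0e_i-C_1(\log M)^2/M\ge t_0e_i
\]
for large $M$. So the map preserves $X_+$, and it preserves $X_-$ because $\Phi$ is odd. By Brouwer's theorem it has a fixed point $V$ in each set. The two tuples $\bQ[V]$ are distinct fixed points of $\sT$, so Lemma \ref{lem:onestep} gives two stationary RQEs.

If instead $\mu_j^\sigma$ is the point mass at $(j,-\sigma)$, then $w(V)=-z(V)$ and the map sends $X_\pm$ into $X_\mp$. For $V\in X_+$, the sequence $\val(\sT^t\bQ[V])$ alternates between two disjoint compact sets, so $\sT^t\bQ[V]$ does not converge.
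\end{proof}

For part (b) we simulate a circuit by the states of a game, as was done for risk-neutral players in \cite{DGZ,JMS}. We reduce from \textsc{Pure-Circuit}, which is PPAD-complete \cite[Theorem 2.1]{DFHM}. An instance is a set of nodes and gates in which each node is the output of exactly one gate. A solution labels the nodes by $0$, $1$ or $\bot$ so that the following conditions hold.
\begin{itemize}
\item A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:hard}(b)]
\emph{Construction.} We will choose constants $\kappa\in(0,1]$, $N$, $M$ and $\zeta$, none depending on the instance. For each node $v$, create a chain of $N$ modules. In every module after the first, let $\beta_j=0$ and let $\mu_j^\sigma$ be the point mass at state $(j,\sigma)$ of the preceding module. Its input is then the output of the preceding module.

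Let $o_v$ be the first coordinate of the output of the last module of $v$, divided by $z_1^*$. If $v$ is the output of a NOR gate with inputs $u,u'$, put
\[
I_v=-\tfrac12(o_u+o_{u'})-\tfrac12.
\]
If $v,v'$ are the outputs of a PURIFY gate with input $u$, put
\[
I_v=o_u+\tfrac12,\qquad I_{v'}=o_u-\tfrac12.
\]
We give the first module of $v$ the input $(\kappa z_1^*I_v,0,\dots,0)$, as follows. Fix any state $s_0$. For $j\ge2$, let $\mu_j^\pm$ be the point mass at $s_0$ and let $\beta_j=0$. Let $\mu_1^\sigma$ put mass $1-\kappa$ on $s_0$. For a PURIFY gate, it puts mass $\kappa$ on state $(1,\sigma)$ of the last module of $u$. For a NOR gate, it puts mass $\kappa/2$ on state $(1,-\sigma)$ of the last module of each input. Finally, $\beta_1=\pm\kappa z_1^*/2$ supplies the constant term.

\emph{Bounding the signals.} Let $\pi$ be a $\zeta$-RQE with $\zeta\le1$, and let $V=V^\pi$. Rewards are $O(M)$ and $f_i$ is at most the largest payoff, so $V\le O(M)$. Deviating to the uniform policy shows that $V\ge-O(M)$. Thus $\|V\|_\infty\le M^2$ for large $M$. By Lemma \ref{lem:onestep}, we may apply Lemma \ref{lem:module} to every module with $V'=V$. Part (a) gives $\|V\|_\infty\le C_0\log M/(1-\gamma)$. Part (b) then shows that every module satisfies
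\begin{equation}\label{eq:everymodule}
\|z-\Phi(w)\|_\infty\le C_1\omega.
\end{equation}
Suppose that $C_1\omega\le1$, and let $Z$ be the largest $\|z\|_\infty$ over all modules. Every input has norm at most $Z+z_1^*$. So \eqref{eq:growth} and \eqref{eq:everymodule} give $Z\le\bar Z$, for a constant $\bar Z$ that does not depend on $\kappa$, $N$, $M$, $\zeta$ or the instance.

\emph{Choice of constants.} First choose a rational $\kappa$ with $\kappa(\bar Z/z_1^*+1/2)\le1$, so that $|\kappa I_v|\le1$ for all $v$. The function
\[
\Psi_N(I)=\Phi^N(\kappa z_1^*I,0,\dots,0)_1/z_1^*
\]
is odd and nondecreasing. Since $\pm z^*$ are fixed points of $\Phi$, we have $|\Psi_N(I)|\le1$ whenever $|\kappa I|\le1$. Next, by Lemma \ref{lem:amplify}, choose $N$ with $\Psi_N(1/4)\ge0.98$. As $\Phi$ is Lipschitz, \eqref{eq:everymodule} gives $|o_v-\Psi_N(I_v)|\le C_N\omega$ for some constant $C_N$. Finally, choose $M$ large and $\zeta>0$ small so that $C_1\omega\le1$ and $C_N\omega\le0.02$. For every node we obtain
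\begin{equation}\label{eq:threshold}
|o_v|\le1.02,\qquad I_v\ge\tfrac14\ \Rightarrow\ o_v\ge0.96,\qquad I_v\le-\tfrac14\ \Rightarrow\ o_v\le-0.96.
\end{equation}

\emph{Decoding.} A constant number of policy evaluation steps estimates each $o_v$ to within $0.01$ in polynomial time. Label $v$ by $1$ if its estimate is at least $0.9$, by $0$ if it is at most $-0.9$, and by $\bot$ otherwise.

At a NOR gate, two inputs labeled $0$ give $I_v\ge0.39$. An input labeled $1$ gives $I_v\le-(0.89-1.02)/2-1/2<-1/4$. At a PURIFY gate, one of $o_u\pm1/2$ has absolute value at least $1/2$. If $u$ is labeled $0$ or $1$, then both have the sign of $o_u$ and absolute value at least $0.39$. By \eqref{eq:threshold}, all gates are satisfied.

The game has $2nN$ states per node and rational transition probabilities. Its rewards come from a finite set that does not depend on the instance. Rounding them to rationals within $(1-\gamma)\zeta/4$ changes the value of every policy profile by at most $\zeta/4$. So a $(\zeta/2)$-RQE of the rounded game is a $\zeta$-RQE of the game above, and the reduction runs in polynomial time. For general $\tau_i$, divide $r_i$ by $\tau_i$ and $\zeta$ by $\max_i\tau_i$ before rounding.
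\end{proof}

For two players, the strong monotonicity condition $16\epsilon_1\epsilon_2\tau_1\tau_2>1$ of \cite{ZM26} reads $K>1$. Theorem \ref{thm:hard} shows that uniqueness in all discounted games requires $16\epsilon_1\epsilon_2\tau_1\tau_2\ge H^4$. When both $\epsilon_i\tau_i\ge2$, Theorem \ref{thm:contraction} shows that $16\epsilon_1\epsilon_2\tau_1\tau_2>(H+\eta)^4$ is enough.

\section{CONCLUSIONS}
We showed that risk-averse $Q$-learning converges at any given discount factor once the players are sufficiently risk-averse or boundedly rational. For the KL/log-barrier model we identified the horizon $K$ at which this guarantee ends, and beyond which uniqueness fails and approximation is PPAD-hard. When all $\epsilon_i\tau_i\ge2$, our two bounds on the horizon differ by at most $1/\sqrt2$, and by a vanishing amount for two players. We have not determined what happens inside this window. When some $\epsilon_i\tau_i<2$, both theorems still apply but the bounds differ by a further factor $c$. The critical horizon of other regularizer pairs, such as reverse KL with negative entropy, also remains open.

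\end{document}
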